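# Gridge approximation on the disc and rotating residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gridge approximation, or projection pursuit, subtracts from the current residual the planar wave that fits it best. Maiorov, Oskolkov and Temlyakov estimated its error on the $d$-dimensional ball by best polynomial approximations $E_n$. Under a doubling condition, $N$ steps are as good as polynomials of degree $N^{1/(d-1)}$. For $E_n=O(e^{-n^\alpha})$ their estimate is only $\exp(-cN^\gamma)$, where $\gamma=\alpha/(\alpha+d-1)$.

We prove that on the disc, for the worst-case error over a class with a given majorant of $E_n$, neither result can be improved. The doubling condition is necessary, and the logarithm of the error has the exact order $N^{\alpha/(\alpha+1)}$ for every $\alpha>0$. The proof rests on a polynomial of degree at most $n$ which every greedy step merely rotates and multiplies by $1-O(1/n)$.

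In every dimension $d\ge2$, we show that the exponent $\gamma$ is attained by a single function if the direction is optimized over suitable finite nets. The relative accuracy of this optimization can be any prescribed power of $1/N$.

## 0.1 Gridge processes. Lower estimates

Let $\mathcal B$ and $\mathcal S$ be the unit ball and the unit sphere of $\mathbb R^d$, $d\ge2$, each with its normalized Lebesgue measure $\mu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of the real space $\mathcal L^2(\mathcal B)$. The distance from $f$ to the polynomials of degree $\le n$ is $E_n[f]$, and $E_{-1}[f]:=\|f\|$.

For $\theta\in\mathcal S$, let $Q_\theta f$ be the difference between $f$ and its best approximation by planar waves $W(\mathbf x\cdot\theta)$. The gain
$$\mathcal C[f,\theta]:=\|f\|^2-\|Q_\theta f\|^2$$
is the *Radon compass* of [9]. A sequence of directions generates the *profile-greedy process*
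$$f_0:=f,\qquad f_{N+1}:=Q_{\theta_N}f_N,\qquad N=0,1,\dots \tag{1}$$
It is a branch of the *gridge process* if every $\theta_N$ maximizes $\mathcal C[f_N,\cdot]$ on $\mathcal S$. In the *polynomial gridge process*, the direction and the profile are again optimal, but the profile at step $N$ must be a polynomial of degree $\le N$.

A *majorant* is a non-increasing sequence $\varepsilon=\{\varepsilon_n\}_0^\infty$ of positive numbers tending to zero. Let $\mathcal R_N(\varepsilon)$ be the supremum of $\|f_N\|$ over all branches and all $f$ such that
$$E_{n-1}[f]\le\varepsilon_n,\qquad n=0,1,\dots \tag{2}$$
Every statement about $\mathcal R_N(\varepsilon)$ below holds both for the gridge process and for its polynomial version.

Our main construction is the following.

**Theorem 1** *Let $d=2$. There are absolute constants $\kappa$, $n_0$ with the following property. For every $n\ge n_0$ there exist a polynomial $f\ne0$ of degree $\le n$, a rotation $U$ of the plane and a number $z\in[e^{-\kappa/n},1)$ such that, on every branch of the gridge process,*
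$$f_N(\mathbf x)=z^Nf(U^{-N}\mathbf x),\qquad N=0,1,\dots$$

The order $1/n$ is the best possible. For a polynomial of degree $\le n$, each step multiplies $\|f_N\|^2$ by at most $1-1/(n+1)$; see Lemma 1.

To describe the errors on classes, put
$$\Phi_\varepsilon(t):=\sup_{n\ge1}\varepsilon_ne^{-t/n}.$$
Call a majorant *regular* if, for some constant $L$,
$$\ln\frac{\varepsilon_m}{\varepsilon_{2m}}\le L\Bigl(1+\ln\frac{\varepsilon_n}{\varepsilon_{2n}}\Bigr),\qquad 1\le m\le n .$$
This is the case whenever the ratio $\varepsilon_n/\varepsilon_{2n}$ is bounded or non-decreasing.

**Theorem 2** *Let $d=2$. The following hold with positive constants $c$, $C$ independent of $N$.*

*(a) For every majorant, $\mathcal R_N(\varepsilon)\ge c\,\Phi_\varepsilon(\kappa N)$.*

*(b) For every regular majorant, $\mathcal R_N(\varepsilon)\le C\,\Phi_\varepsilon(cN)$.*

*(c) For every majorant and every fixed $\delta>0$, the estimate $\mathcal R_N(\varepsilon)=O(\varepsilon_{\lceil\delta N\rceil})$ holds if and only if $\varepsilon_n=O(\varepsilon_{2n})$.*

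*In particular, for $\varepsilon_n=e^{-n^\alpha}$ and every $\alpha>0$,*
$$\ln\frac1{\mathcal R_N(\varepsilon)}\asymp N^{\alpha/(\alpha+1)},\qquad N\to\infty. \tag{3}$$

Let us compare these statements with earlier work.

The algorithm is due to Friedman and Stuetzle [3], and its convergence was proved by Jones [5]. The upper estimates on the ball are those of Maiorov, Oskolkov and Temlyakov [9]. Sufficiency in (c) is their Theorems 1 and 2 together with Remark 1. The upper estimate of the error in (3) is their Remark 2. Part (b) is a convenient consequence of their recursive inequality. Our contribution is the lower estimates.

Lower estimates are known for best approximation by sums of $N$ planar waves; see Oskolkov [10] and Maiorov [8]. They apply to the gridge process as well. On the disc, however, this best approximation does not exceed $E_{N-1}[f]$, see [7]. So these estimates cannot detect a loss in comparison with polynomials. For $\varepsilon_n=e^{-n}$ they leave the whole range from $e^{-N}$ to $e^{-c\sqrt N}$, and (3) shows that $\sqrt N$ is the true order.

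Slow convergence of the pure greedy algorithm has been studied for general dictionaries, from DeVore and Temlyakov [2] to the sharp result of Klusowski and Siegel [6]. There the dictionary is built together with the target. Here the dictionary is given, and we must control the global maximum of the compass at infinitely many steps. We look for a fixed point, up to rotation, of the normalized residual map. The idea of treating this map as a dynamical system is due to Davis, Mallat and Avellaneda [1].

For $d\ge3$ we do not prove an analogue of Theorem 2 for the exact process. We do determine the exponent when the compass is maximized over certain fine nets. This is a weak greedy algorithm in the sense of [13], with weakness parameters tending to one.

**Theorem 3** *Let $d\ge2$, $\alpha>0$, $a\ge1$ and $\gamma:=\alpha/(\alpha+d-1)$. There exist positive constants $c,C,N_0$, sets $\Theta_N\subset\mathcal S$ with at most $(N+2)^C$ points, and a function $f$ satisfying (2) with $\varepsilon_n=e^{-n^\alpha}$, such that every process (1) with $\theta_N\in\Theta_N$, $N=0,1,\dots$, satisfies*
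$$\|f_N\|\ge\exp\bigl(-C(N\ln N)^\gamma\bigr),\qquad N\ge2, \tag{4}$$
$$\max_{\theta\in\Theta_N}\mathcal C[f_N,\theta]\ge\bigl(1-(N+2)^{-a}\bigr)\max_{\theta\in\mathcal S}\mathcal C[f_N,\theta],\qquad N\ge N_0. \tag{5}$$
*If each $\theta_N$ maximizes the compass on $\Theta_N$, then also $\|f_N\|\le C\exp(-cN^\gamma)$.*

The paper is arranged as follows. Section 0.2 recalls the Chebyshev expansion and proves Theorem 2(b). Section 0.3 constructs a trigonometric polynomial with a prescribed global maximum. Section 0.4 deduces Theorem 1 and the rest of Theorem 2 from it. Section 0.5 proves Theorem 3 by an independent volume argument.

## 0.2 Chebyshev expansion. Upper estimates

Let $V_n$ be the space of polynomials of degree $\le n$ that are orthogonal to all polynomials of smaller degree. Then $\mathcal L^2(\mathcal B)=\bigoplus_nV_n$, and
$$\dim V_n=\lambda_n:=\binom{n+d-1}{n}.$$
Let $u_n$ be the Gegenbauer polynomial of degree $n$ for the weight $(1-x^2)^{(d-1)/2}$, normalized so that $v_{n,\theta}(\mathbf x):=u_n(\mathbf x\cdot\theta)$ has norm one.

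We use the following known facts; see [7] for $d=2$, and [11], [9, Section 0.3] in general. The function $v_{n,\theta}$ belongs to $V_n$, and
$$\langle v_{n,\theta},v_{n,\theta'}\rangle=D_n(\theta\cdot\theta'),\qquad D_n:=\frac{u_n}{u_n(1)}, \tag{6}$$
$$\int_{\mathcal S}\langle g,v_{n,\theta}\rangle^2\,\mu(d\theta)=\frac{\|g\|^2}{\lambda_n},\qquad g\in V_n. \tag{7}$$
For $d=2$,
$$\lambda_n=n+1,\qquad D_n(\cos\varphi)=\frac{\sin(n+1)\varphi}{(n+1)\sin\varphi}. \tag{8}$$

For fixed $\theta$, the functions $v_{n,\theta}$, $n\ge0$, form an orthonormal basis of the waves with direction $\theta$. Hence
$$Q_\theta f=f-\sum_{n\ge0}\langle f,v_{n,\theta}\rangle v_{n,\theta},\qquad \mathcal C[f,\theta]=\sum_{n\ge0}\langle f,v_{n,\theta}\rangle^2. \tag{9}$$
Thus $Q_\theta$ acts in each $V_n$ as the orthogonal projection onto a hyperplane; compare the treatment of tomographic iterations in [4]. At step $N$ of the polynomial process, both sums in (9) are restricted to $n\le N$. In either case $E_n[f_N]\le E_n[f]$.

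The next lemma is a form of the averaging estimate of [9].

**Lemma 1** *Let $E\ge E_n[f]$ and $0<t\le1$. If $\mathcal C[f_N,\theta_N]\ge t\max_\theta\mathcal C[f_N,\theta]$ in the process (1), then*
$$\|f_{N+1}\|^2-E^2\le\Bigl(1-\frac t{\lambda_n}\Bigr)\bigl(\|f_N\|^2-E^2\bigr).$$
*For the polynomial gridge process this holds with $t=1$ whenever $N\ge n$.*

Indeed, by (7) the mean over $\mathcal S$ of $\sum_{k\le n}\langle f_N,v_{k,\theta}\rangle^2$ is at least
$$\frac{\|f_N\|^2-E_n[f_N]^2}{\lambda_n}\ge\frac{\|f_N\|^2-E^2}{\lambda_n}.$$
The step decreases $\|f_N\|^2$ by at least $t$ times this mean. □

We now prove Theorem 2(b). Let $d=2$, and let $f$ satisfy (2). Put $b_i:=\varepsilon_{2^i}^2$, $T_0:=1$ and, for $i\ge1$,
$$\Delta_i:=1+\ln\frac{b_{i-1}}{b_i},\qquad T_i:=T_{i-1}+\lceil2^i\Delta_i\rceil .$$
We claim that $\|f_{T_i}\|^2\le2b_i$. For $i=0$ this follows from Lemma 1 with $n=0$. Suppose that it holds for $i-1$. Since $T_{i-1}\ge2^i-1$, Lemma 1 with $n=2^i-1$ gives, for both processes,
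$$\|f_N\|^2\le b_i+2b_{i-1}\exp\bigl(-2^{-i}(N-T_{i-1})\bigr),\qquad N\ge T_{i-1}. \tag{10}$$
At $N=T_i$ the right side is at most $(1+2/e)b_i$, which proves the claim.

Regularity gives $\Delta_j=O(\Delta_i)$ for $j\le i$, and so $T_i\le C_12^i\Delta_i$. Given $N\ge2$, choose $i$ with $2T_{i-1}\le N<2T_i$. Then
$$b_i=b_{i-1}e^{1-\Delta_i}\le b_{i-1}\exp\Bigl(1-\frac{N}{2^{i+1}C_1}\Bigr),\qquad N-T_{i-1}\ge\frac N2 .$$
By (10), for a suitable $c>0$,
$$\|f_N\|^2\le5b_{i-1}\exp\bigl(-2cN/2^{i-1}\bigr)\le5\,\Phi_\varepsilon(cN)^2 .$$
The cases $N=0,1$ are absorbed in the constant. □

## 0.3 Sums of Dirichlet kernels. The global maximum

We first describe the idea. Place widely separated Dirichlet kernels around the circle, with slowly decreasing heights, and let the chain wind around indefinitely. The algorithm should remove these kernels one after another. For this, the rest of the chain must have a double zero at the centre of the first kernel. We obtain it by adjusting the height and the offset of the second turn. The first peak must also be the highest. We ensure this by choosing the spacing so that the preceding kernels lower each competing peak.

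Let $s(x):=(\sin x)/x$, and consider the map
$$F(r,\tau):=\Bigl(rs(\tau)-\frac\pi4,\ \ rs'(\tau)+\frac{\ln2}2\Bigr),\qquad r>0,\quad 0<\tau<\pi .$$
On $(0,\pi)$ the function $s'/s=\cot\tau-1/\tau$ decreases from $0$ to $-\infty$, with derivative $\tau^{-2}-\sin^{-2}\tau<0$. Therefore $F$ has a zero $\xi_*=(r_*,\tau_*)$. Its Jacobi matrix $J$ at this zero has determinant $rs^2(s'/s)'\ne0$.

Fix a closed disc $\Omega\subset(0,\infty)\times(0,\pi)$ centred at $\xi_*$, of radius $\sigma$ so small that
$$|\xi-\xi_*-J^{-1}F(\xi)|\le\sigma/2,\qquad\xi\in\Omega. \tag{11}$$

Let $q$ be a large integer, and let $p\ge q$ be odd. Put
$$M:=2p,\qquad \nu:=(4q-1)p,\qquad \beta_0:=\frac{\pi\nu}M=2\pi q-\frac\pi2 .$$
Since $\nu$ is odd, the rescaled Dirichlet kernel
$$K(x):=\frac{\sin x}{\nu\sin(x/\nu)}=\frac1\nu\sum_{|l|\le(\nu-1)/2}e^{2ilx/\nu}$$
is even and has period $\pi\nu$. All its derivatives are bounded by one. As $\nu\to\infty$, $K$ and its derivatives converge to $s$ and its derivatives, uniformly on bounded intervals.

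For $(r,\tau)\in\Omega$ define
$$\beta:=\beta_0-\frac\tau M,\qquad\rho:=\frac r{\beta_0},\qquad z:=\rho^{1/M},$$
$$A(x):=\sum_{m=0}^\infty z^mK(x-m\beta),\qquad B(x):=\sum_{m=0}^{M-1}z^mK(x-m\beta).$$
We take $q$ so large that $\rho<1/4$ on $\Omega$. Since $M\beta=\pi\nu-\tau$,
$$A(x)=B(x)+\rho A(x+\tau). \tag{12}$$

In this section, limits and the symbols $O$, $o$ refer to $q\to\infty$. They are uniform in odd $p\ge q$ and in $(r,\tau)\in\Omega$. In particular,
$$z\to1,\qquad \beta/\beta_0\to1,\qquad\beta/\nu\to0,\qquad e^{i\beta}\to-i .$$

**Lemma 2** *Let $q$ be large, $j\in\{0,1,2\}$, $|y|\le2\beta/3$ and $1\le l_1\le l_2\le M-1$. If $w_{l_1},\dots,w_{l_2}$ is a monotone sequence in $[0,W]$, then*
$$\Bigl|\sum_{l=l_1}^{l_2}w_lK^{(j)}(y+l\beta)\Bigr|\le\frac{C_0W}{\beta\min(l_1,M-l_2)}, \tag{13}$$
*where $C_0$ is an absolute constant. Moreover, for each fixed $l\ge1$ and uniformly in $|y|\le1$,*
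$$\beta K^{(j)}(y+l\beta)\to\frac1l\sin\Bigl(y+\frac{(j-l)\pi}2\Bigr). \tag{14}$$

To see this, write $K(x)=h(x)\sin x$ on $(0,\pi\nu)$, where $h(x):=1/(\nu\sin(x/\nu))$. The function $h$ first decreases and then increases. Differentiation gives $|h'|\le h^2$ and $|h''|\le2h^3$.

Since $M\beta<\pi\nu$, the point $x_l:=y+l\beta$ lies in $(0,\pi\nu)$, at distance at least $\beta\min(l,M-l)/3$ from the endpoints. Consequently,
$$h(x_l)\le\frac5{\beta\min(l,M-l)},\qquad K^{(j)}(x_l)=h(x_l)\sin\Bigl(x_l+\frac{j\pi}2\Bigr)+O\bigl(h(x_l)^2\bigr). \tag{15}$$
The remainders contribute $O\bigl(W\beta^{-2}/\min(l_1,M-l_2)\bigr)$ to the sum in (13).

For the main terms, the partial sums of $\sin(x_l+j\pi/2)$ are bounded by $2/|1-e^{i\beta}|\le2$. The maximum and the total variation of the sequence $w_lh(x_l)$ are at most $3W\max_lh(x_l)$. Summation by parts gives (13).

Relation (14) follows from (15), because $\beta h(x_l)\to1/l$ and $e^{i\beta}\to-i$. □

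The intervals $|x-m\beta|\le2\beta/3$, $0\le m\le M-1$, cover an interval of length $M\beta+\beta/3>\pi\nu$. So every real number is congruent modulo $\pi\nu$ to a point
$$m\beta+y,\qquad0\le m\le M-1,\quad|y|\le2\beta/3. \tag{16}$$

**Lemma 3** *Uniformly over the points (16), for $j=0,1,2$,*
$$A^{(j)}(m\beta+y)=z^mK^{(j)}(y)+O(1/\beta).$$

Indeed, since $K$ is even,
$$B(m\beta+y)=z^mK(y)+\sum_{l=1}^mz^{m-l}K(y+l\beta)+\sum_{l=1}^{M-1-m}z^{m+l}K(-y+l\beta).$$
By (13), the assertion holds with $B$ in place of $A$. In particular, $B^{(j)}=O(1)$ on the whole line. Iterating (12), we get
$$A(x)-B(x)=\sum_{k\ge1}\rho^kB(x+k\tau).$$
This function and its first two derivatives are $O(\rho)=O(1/\beta)$. □

**Lemma 4** *For every sufficiently large $q$ and every odd $p\ge q$ there is a point $(r,\tau)\in\Omega$ for which*
$$A(0)=1,\qquad A'(0)=0. \tag{17}$$

We start from
$$B(0)-1=\sum_{l=1}^{M-1}z^lK(l\beta),\qquad B'(0)=-\sum_{l=1}^{M-1}z^lK'(l\beta).$$
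Fix an integer $P\ge1$. By (13), the terms with $P<l\le M/2$ contribute at most $C_0/(P\beta)$ to either sum. For $l>M/2$ we have $z^l\le\sqrt\rho$, so these terms contribute at most $C_0\sqrt\rho/\beta=o(1/\beta)$.

Apply (14) to the first $P$ terms, and then let $P\to\infty$. We obtain
$$\beta_0\bigl(B(0)-1\bigr)\to-\sum_{l\ge1}\frac{\sin(l\pi/2)}l=-\frac\pi4,\qquad \beta_0B'(0)\to-\sum_{l\ge1}\frac{\cos(l\pi/2)}l=\frac{\ln2}2 .$$
By Lemma 3, $A(\tau)=s(\tau)+o(1)$ and $A'(\tau)=s'(\tau)+o(1)$. Hence (12) shows that the continuous map
$$\widetilde F(r,\tau):=\beta_0\bigl(A(0)-1,\ A'(0)\bigr)$$
converges to $F$ uniformly on $\Omega$.

For large $q$ we therefore have $|J^{-1}(\widetilde F-F)|\le\sigma/2$ on $\Omega$. By (11), the map $\xi\mapsto\xi-J^{-1}\widetilde F(\xi)$ sends $\Omega$ into itself. Brouwer's theorem provides a fixed point, and at this point $\widetilde F=0$. □

**Lemma 5** *If $q$ is sufficiently large and (17) holds, then $|A(x)|<1$ for all $x\notin\pi\nu\mathbb Z$.*

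It suffices to consider the points (16). There are four cases.

*Case 1: $|y|\ge1/10$.* On $[1/10,\pi]$ the kernel $K$ converges uniformly to $s$. On $[\pi,\pi\nu/2]$ we have $|K(y)|\le\pi/(2y)\le1/2$. Thus $|K(y)|$ is bounded by an absolute constant smaller than one, and Lemma 3 gives $|A(m\beta+y)|<1$.

*Case 2: $|y|\le1/10$ and $m=0$.* By Lemma 3, $A(y)=s(y)+o(1)>0$ and $A''(y)=s''(y)+o(1)<0$. Together with (17), this gives
$$0<A(y)\le1,\qquad|y|\le1/10, \tag{18}$$
with equality only at $y=0$.

*Case 3: $|y|\le1/10$ and $z^m\le1/2$.* Lemma 3 gives $|A(m\beta+y)|\le1/2+o(1)$.

*Case 4: $|y|\le1/10$, $m\ge1$ and $z^m>1/2$.* Here $m<M/2$, since $z^{M/2}=\sqrt\rho<1/2$. By Lemma 3, $A(m\beta+y)>0$. For the upper bound, separate the first $m$ terms in the definition of $A$:
$$A(m\beta+y)=z^m\bigl(A(y)+\Sigma\bigr),\qquad\Sigma:=\sum_{l=1}^mz^{-l}K(y+l\beta).$$
By (18), it remains to show that $\Sigma<0$.

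The weights $z^{-l}$ are monotone and do not exceed $2$. Fix an integer $P\ge8C_0$. By (13), the terms with $P<l\le m$ contribute at most $1/(4\beta)$ to $\Sigma$. With $m':=\min(m,P)$, relation (14) now gives
$$\beta\Sigma\le-\cos y\sum_{l=1}^{m'}\frac{\sin(l\pi/2)}l+\sin y\sum_{l=1}^{m'}\frac{\cos(l\pi/2)}l+\frac14+o(1).$$
The first sum is a non-empty partial sum of $1-\frac13+\frac15-\cdots$, so it is at least $2/3$. The second sum lies in $[-1/2,0]$. Therefore
$$\beta\Sigma\le-\frac23\cos\frac1{10}+\frac1{20}+\frac14+o(1)<0 .$$
This settles the last case. □

## 0.4 Rotating residuals. Errors on classes

We turn to Theorem 1. Fix $q$, once and for all, so large that Lemmas 4 and 5 apply. For large $n$, let $p$ be the largest odd integer with $\nu=(4q-1)p\le n$. If $n\ge n_0$, then $p\ge q$ and $p\ge n/(8q)$. Take $(r,\tau)$ from Lemma 4. Since $q$ and $\Omega$ are fixed,
$$1>z=\exp\Bigl(-\frac{\ln(\beta_0/r)}{2p}\Bigr)\ge e^{-\kappa/n}$$
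with an absolute constant $\kappa$.

Write $v_\varphi$ for $v_{\nu-1,\theta}$, where $\theta=(\cos\varphi,\sin\varphi)$. Let $U$ be the rotation through the angle $\omega:=\beta/\nu$, and put
$$f:=\sum_{m=0}^\infty z^mv_{m\omega}\in V_{\nu-1}. \tag{19}$$
By (6) and (8), $\langle v_\varphi,v_\psi\rangle=K(\nu(\varphi-\psi))$. Hence
$$\langle f,v_\varphi\rangle=A(\nu\varphi),\qquad\mathcal C[f,\theta]=A(\nu\varphi)^2 .$$

By Lemmas 4 and 5, the maximum of the compass equals one and is attained only at $\theta=\pm(1,0)$. In particular, $f\ne0$. Both directions give the same optimal wave $A(0)v_0=v_0$. Consequently,
$$f_1(\mathbf x)=\sum_{m=1}^\infty z^mv_{m\omega}(\mathbf x)=zf(U^{-1}\mathbf x).$$
The gridge step commutes with rotations and with multiplication by constants. Theorem 1 follows by induction. □

Next we prove Theorem 2(a). Let $n\ge n_0$, and normalize the polynomial (19) so that $\|f\|=\varepsilon_n$. It satisfies (2), and in the gridge process
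$$\|f_N\|\ge\varepsilon_ne^{-\kappa N/n}.$$
Since $f\in V_{\nu-1}$, the polynomial process leaves $f$ unchanged during the first $\nu-1$ steps, and afterwards performs gridge steps. So the same inequality holds for it.

For $1\le n<n_0$ we have $\varepsilon_ne^{-\kappa N/n}\le\varepsilon_1e^{-\kappa N/n_0}$. Thus (a) holds with $c=\varepsilon_{n_0}/\varepsilon_1$.

To prove (c), first suppose that $\mathcal R_N(\varepsilon)=O(\varepsilon_{\lceil\delta N\rceil})$. Take $N=\lceil2n/\delta\rceil$. By (a),
$$c\,e^{-\kappa(1+2/\delta)}\varepsilon_n\le\mathcal R_N(\varepsilon)=O(\varepsilon_{2n}),$$
which is the doubling condition.

Conversely, a doubling majorant is regular, and for some $k$ it satisfies $\varepsilon_n\le C(N/n)^k\varepsilon_N$ whenever $1\le n\le N$. Hence $\Phi_\varepsilon(cN)=O(\varepsilon_N)=O(\varepsilon_{\lceil\delta N\rceil})$, and (b) applies.

Finally, the majorant $e^{-n^\alpha}$ is regular, and
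$$\min_{n\ge1}\,(n^\alpha+t/n)\asymp t^{\alpha/(\alpha+1)},\qquad t\to\infty .$$
This gives (3) and finishes the proof of Theorem 2. □

## 0.5 Nets of directions. Volume estimates

In this section $d\ge2$ is arbitrary. We first show that the inner products (6) are seldom very small.

**Lemma 6** *For $n\ge1$, $\theta\in\mathcal S$ and $\eta>0$,*
$$\mu\{\theta'\in\mathcal S:\ |D_n(\theta\cdot\theta')|\le\eta\}\le C_dn^d\eta .$$

We use Sonin's classical device; see [12, Chapter VII]. The trigonometric polynomial $y(t):=D_n(\cos t)$ satisfies $|y|\le y(0)=1$ and the Gegenbauer equation
$$y''+d\cot t\;y'+n(n+d)y=0 .$$
Put $H:=y^2+(y')^2/(n(n+d))$. On $(0,\pi/2]$,
$$H'=-2d\cot t\,\frac{(y')^2}{n(n+d)}\ge-2d\cot t\;H ,$$
so $H\sin^{2d}t$ does not decrease there. By Bernstein's inequality, $y\ge1/2$ on $[0,1/(2n)]$. Using also the symmetry about $\pi/2$, we obtain $H\ge2\eta_0^2$ on $[0,\pi]$, where $\eta_0:=c_dn^{-d}$.

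The assertion is trivial for $\eta>\eta_0$. If $\eta\le\eta_0$, then $|y'|\ge n\eta_0$ wherever $|y|\le\eta$. The function $y$ has at most $n$ intervals of monotonicity in $[0,\pi]$. Hence the set where $|y|\le\eta$ has length at most $2\eta/\eta_0$. It remains to note that the angle between $\theta$ and a random $\theta'$ has a bounded density. □

**Lemma 7** *Suppose that non-empty subsets of $\mathcal S$ with at most $(N+2)^b$ points are given, $N=0,1,\dots$. Then there are rotated copies $\Theta_N$ of these sets, and polynomials $g_n\in V_n$ with $\|g_n\|\le1$, such that*
$$\|Q_{\theta_{N-1}}\cdots Q_{\theta_0}g_n\|\ge\bigl((N+2)(n+1)\bigr)^{-CN/\lambda_n}$$
*for all $n,N\ge1$ and all choices $\theta_j\in\Theta_j$. The constant $C$ depends only on $b$ and $d$.*

Write $X:=(N+2)(n+1)$. Rotate the given sets independently and uniformly at random. By Lemma 6, the probability that $|D_n(\theta\cdot\theta')|\le X^{-b_1}$ for some $\theta\in\Theta_N$, $\theta'\in\Theta_{N+1}$ is at most
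$$C_d(N+3)^{2b}n^dX^{-b_1}.$$
For large $b_1=b_1(b,d)$, the sum of these numbers over $N\ge0$, $n\ge1$ is less than one. So we can fix the rotations in such a way that
$$|D_n(\theta\cdot\theta')|>X^{-b_1},\qquad\theta\in\Theta_N,\quad\theta'\in\Theta_{N+1},\quad N\ge0,\quad n\ge1. \tag{20}$$

Now fix $n,N\ge1$ and directions $\theta_j\in\Theta_j$, $j<N$. Let $\Pi_j$ be the hyperplane of $V_n$ orthogonal to $v_{n,\theta_j}$. Its dimension is $m:=\lambda_n-1\ge\lambda_n/2$.

The orthogonal projection $Q_{\theta_j}:\Pi_{j-1}\to\Pi_j$ multiplies $m$-dimensional volume by the modulus of the inner product of the unit normals, that is, by $|D_n(\theta_{j-1}\cdot\theta_j)|$. By (20), the composite map from $\Pi_0$ to $\Pi_{N-1}$ multiplies volume by at least $X^{-b_1N}$.

Let $\omega_m$ be the volume of the $m$-dimensional unit ball. Consider the set of those $g$ in the unit ball of $V_n$ for which
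$$\|Q_{\theta_{N-1}}\cdots Q_{\theta_0}g\|\le\eta .$$
It lies in a cylinder of height $2$ whose base in $\Pi_0$ has volume at most $\omega_m\eta^mX^{b_1N}$. The unit ball of $V_n$ contains a double cone of volume $2\omega_m/\lambda_n$. So the set in question occupies a fraction at most $\lambda_n\eta^mX^{b_1N}$ of this ball.

There are at most $X^{bN}$ sequences of directions, and $\lambda_n\le(n+1)^{d-1}\le X^{dN}$. Define $\eta$ by
$$\eta^m=X^{-(b+b_1+d+2)N}.$$
For each $n$, the union of the exceptional sets over all $N$ and all sequences then occupies a fraction at most $\sum_NX^{-2}<1$ of the ball. Choose $g_n$ outside this union. The lemma follows with $C=2(b+b_1+d+2)$. □

We can now prove Theorem 3. Put
$$\delta_N:=(N+2)^{-a},\qquad k_N:=\bigl\lceil(N+2)^{2/\alpha}\bigr\rceil .$$
Choose nets such that each point of $\mathcal S$ is within geodesic distance $\delta_N/(4k_N)$ of the $N$-th net. This requires at most $(N+2)^b$ points, with $b=b(a,\alpha,d)$. Apply Lemma 7, and set
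$$f:=\sum_{n=1}^\infty\frac{e^{-n^\alpha}}{n+1}\,g_n .$$
Then $E_{n-1}[f]\le e^{-n^\alpha}$ for all $n\ge0$. The operators $Q_\theta$ preserve each $V_n$, so for all $n,N\ge1$,
$$\ln\frac1{\|f_N\|}\le n^\alpha+\ln(n+1)+\frac{CN}{\lambda_n}\ln\bigl((N+2)(n+1)\bigr).$$
Since $\lambda_n\asymp n^{d-1}$, the choice $n=\lceil(N\ln N)^{1/(\alpha+d-1)}\rceil$ gives (4).

To prove (5), consider the spherical polynomial
$$T(\theta):=\sum_{n\le k_N}\langle f_N,v_{n,\theta}\rangle^2,$$
of degree at most $2k_N$. By (9) and (7),
$$0\le\mathcal C[f_N,\theta]-T(\theta)\le E_{k_N}[f]^2\le e^{-2(N+2)^2},\qquad \max_{\mathcal S}T\ge\frac{\|f_N\|^2-e^{-2(N+2)^2}}{\lambda_{k_N}} .$$
The number $\lambda_{k_N}$ grows like a power of $N$. So (4) provides an $N_0$, independent of the chosen directions, such that
$$\max_{\mathcal S}\mathcal C[f_N,\cdot]\le(1+\delta_N/2)\max_{\mathcal S}T,\qquad N\ge N_0 .$$
On the other hand, Bernstein's inequality on great circles gives
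$$\max_{\Theta_N}\mathcal C[f_N,\cdot]\ge\max_{\Theta_N}T\ge(1-\delta_N/2)\max_{\mathcal S}T .$$
These two inequalities imply (5).

Finally, let each $\theta_N$ maximize the compass on $\Theta_N$. By (5), Lemma 1 applies with $t=1/2$ from step $N_0$ on. Thus
$$\|f_N\|^2\le e^{-2n^\alpha}+\exp\Bigl(-\frac{N-N_0}{2\lambda_n}\Bigr),\qquad N\ge N_0 .$$
Taking $n=\lceil N^{1/(\alpha+d-1)}\rceil$, we obtain the upper estimate of Theorem 3. □

**Remark 1.** Theorem 2(a) depends on the greedy choice of directions, and fails for general processes (1). By (8), on the disc the directions $\pi j/(k+1)$, $0\le j\le k$, give an orthonormal basis of $V_k$. Running through these sets for $k=0,1,\dots$ in turn, we get $\|f_N\|\le E_{n-1}[f]$ for $N\ge n(n+1)/2$.

For the majorant $e^{-n^\alpha}$, this error is at most $\exp(-cN^{\alpha/2})$. By (3), when $\alpha>1$, exact maximization of the compass is therefore worse on the class than one fixed sequence of directions.

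**Remark 2.** Two questions remain open. The extremal polynomial in Theorem 2 depends on $N$, and we do not know whether a single function attains the order (3) in the exact process. We also do not know whether, for $d\ge3$, the exponent $\gamma$ is sharp for all $\alpha$ when the compass is maximized exactly.
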